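# The limits of absolute discounting: best-case distributions and the hardest permutation class

Claude

*Autonomous unpublished manuscript*

## Abstract

On power laws, absolute discounting is known to compete with an oracle that knows the distribution up to a permutation. How close can it come to this oracle on any distribution, and how weak can the oracle be? We answer both questions for KL-risk under Poisson sampling with mean sample size $n$. (1) Fix $0<\delta<1$. On *every* distribution whose expected number $d$ of distinct categories is large, every discount in $(0,\delta]$, even a data-driven one, has competitive loss at least of order $d^{1/(3+2\delta)}/n$. (2) If $n$ and the alphabet size $k$ are large enough in terms of $d$, a power law with a reshaped head attains this order. (3) For $k\to\infty$ and $n\ge13k^{5/3}$, the hardest permutation class has minimax risk $\frac{k}{2n}-(c_*+o(1))\frac{k^{1/3}}{n}$. The constant $c_*\approx1.165$ is given in closed form by $\zeta(3/2)$ and a zero of a Bessel function.

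## 1 Introduction

A worst-case guarantee says little about how an estimator of a categorical distribution behaves on a particular source. A finer standard compares it, source by source, with an oracle that knows all the probabilities but not their labels. Falahatgar, Ohannessian, Orlitsky and Pichapati [FOOP17] used this oracle to explain the success of absolute discounting, a standard smoothing method in language modeling [NEK94, KN95].

The oracle plays two roles in their theory. First, it is a competitor: on power laws, absolute discounting exceeds its risk by a negligible amount. Second, it supplies lower bounds: to show that a class of distributions is hard, one finds a member on which even the oracle does poorly.

Each role depends on a choice of distribution. How much could be gained by choosing better? Power laws look ideal for the first role, since on them absolute discounting agrees asymptotically with the Good–Turing estimator [Goo53, OD12]. We show that other distributions are better by a polynomial factor, and we determine the best possible order. For the second role, we identify an asymptotically hardest distribution when the sample is large, along with the exact leading term of what the oracle still saves on it.

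Both answers come from one trade-off. If the probabilities occupy a narrow range, the oracle gains by shrinking the counts toward that range. If they occupy a wide range, it gains from knowing exactly how many categories lie in each part of it. No distribution makes both gains small.

Sections 2 and 3 give the framework and earlier work, and Section 4 lists our contributions. Section 5 quantifies the second gain. Sections 6 and 7 answer the two questions. All proofs are in the appendices.

## 2 Learning against an oracle

**Problem setting** Let $p$ belong to the simplex $\Delta_k$ of distributions on $[k]$. As in the proofs of [FOOP17], sampling is Poisson throughout. The counts $\mu_j\sim\mathrm{POI}(\lambda_j)$ are independent, with means $\lambda_j:=np_j$ and mass functions $f_j(m):=\mathrm{poi}(\lambda_j,m)$.

*General notation:* Let $N:=\sum_j\mu_j$. Let $D$ be the number of observed categories and $d:=\mathbb E[D]$. For each *level* $m\ge0$, put
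$$\Phi_m:=\sum_j\mathbb 1\{\mu_j=m\},\qquad F_m:=\mathbb E[\Phi_m],\qquad \Lambda_m:=\sum_j\lambda_j\mathbb 1\{\mu_j=m\}.$$
Then $\mathbb E[\Lambda_m]=(m+1)F_{m+1}$. We call $\Phi=(\Phi_m)$ the profile. Logarithms are natural, and the positive constants $c,C$ may change from line to line.

**Minimax** The KL-risk of an estimator $q$ is $r_n(p,q):=\mathbb E\sum_jp_j\log(p_j/q_j)$. The minimax risk of a class is $r_n(\mathcal P):=\inf_q\sup_{p\in\mathcal P}r_n(p,q)$. For fixed $k$ and a deterministic sample size, $r_n(\Delta_k)\sim(k-1)/(2n)$ [BS04]. Komaki [Kom12] found the next term on a slightly shrunken simplex, using the Dirichlet prior with parameter $1+1/\sqrt6$.

The *permutation class* $\mathcal P_p$ consists of all relabelings of $p$, and $r_n(\mathcal P_p)$ is the risk of the oracle. The lower bounds on $r_n(\mathcal P_p)$ in [FOOP17] charge the oracle only for unseen categories.

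**Competitive** The competitive loss of $q$ at $p$ is
$$\epsilon_n(p,q):=r_n(p,q)-r_n(\mathcal P_p).$$
Orlitsky and Suresh [OS15] introduced it and proved a worst-case lower bound of $\min\{k/n,n^{-2/3}\}$, up to logarithms. Han, Niles-Weed, Shen and Wu [HNSW25] matched this up to a factor polylogarithmic in $nk$. Their theorem implies that $r_n(\Delta_k)-\sup_pr_n(\mathcal P_p)$ is at most of that order. Hao and Orlitsky [HO19, HO20] gave distribution-dependent bounds against a stronger oracle, which is told every $\Lambda_m$. Lower bounds against that oracle do not transfer to $\epsilon_n$.

**Separable** A weaker oracle knows $p$ but must apply one fixed function to each count. Comparisons of the two oracles go back to [HR55, GR09], and upper bounds on their gap have recently been much improved [HN24, HNSW25, LH25]. For example, Liang and Han [LH25] bound the total gap by $O(h\log^{3/2}k)$ for $k$ normal means in $[-h,h]$. We need the exact constant in the Poisson analogue, and a lower bound that applies to arbitrary means.

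## 3 Absolute discounting

For a discount $\delta\in(0,1)$, the estimator is
$$q^{-\delta}_j:=\begin{cases}\dfrac{\mu_j-\delta}{N}&\text{if }\mu_j>0,\\[2mm] \dfrac{\delta D}{N(k-D)}&\text{if }\mu_j=0.\end{cases}\tag{1}$$
We take it to be uniform if $N=0$. If $D=k$, we use (1) as written, which leaves the discounted mass unassigned. Dividing by $n$ in place of $N$, as the proofs of [FOOP17] do, changes the risk by $O(1/n)$.

In [FOOP17] the discount is estimated from the data and capped at a constant $\delta_{\max}<1$. For $p_j\propto j^{-\alpha}$ with $\alpha>1$, large $k$ and a suitable cap, the competitive loss is shown there to be $O(n^{-(2\alpha-1)/(2\alpha+1)})$. In terms of the effective dimension $d\asymp n^{1/\alpha}$ and the ideal discount $\delta=1/\alpha$, this is $O(d^{2/(2+\delta)}/n)$.

## 4 Contributions

- We compute the gain of the permutation oracle over the separable oracle at a high level $m$ around which the means are dense and evenly spread. It is asymptotic to $\kappa/(2\sqrt m)$, with an explicit $\kappa$ that does not depend on the density. [Section 5, Theorem 1]
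- We prove a lower bound on the competitive loss of absolute discounting that holds at every distribution with large $d$ and for every capped, data-driven discount. We construct distributions that attain it up to a constant factor. [Section 6, Theorems 3 and 4]
- We determine the largest lower bound that a single permutation class can give. Its distance from $k/(2n)$ is found with the sharp constant when $k\to\infty$ and $n\ge13k^{5/3}$, and up to constants for all large $k\le n$. [Section 7, Theorem 5 and Corollary 6]

## 5 The gain of the oracle

Let $\ell(a,b):=a\log(a/b)-a+b$. The Bayes estimator for the uniform prior on $\mathcal P_p$ has constant risk on $\mathcal P_p$, so it is minimax. It gives probability $\hat\theta_m/n$ to each category seen $m$ times, where $\hat\theta_m:=\mathbb E[\Lambda_m\mid\Phi]/\Phi_m$. Hence
$$R(\lambda):=n\,r_n(\mathcal P_p)=\mathbb E\sum_j\ell(\lambda_j,\hat\theta_{\mu_j}).$$
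The separable oracle uses the idealized Good–Turing value $\theta_m:=(m+1)F_{m+1}/F_m$.

A *rule* is a deterministic positive sequence $t$ with $|t_m-m|\le1$. On the levels $m\ge1$, absolute discounting uses the rule $t_m=m-\delta$. Define the *gain* of the oracle and the *bias* of the rule at level $m$ by
$$G_m:=\mathbb E\big[\Phi_m\,\ell(\hat\theta_m,\theta_m)\big],\qquad \mathcal E_m:=F_m\,\ell(\theta_m,t_m)=\ell\big((m+1)F_{m+1},\,t_mF_m\big).$$
Expanding the logarithms gives
$$\sum_jf_j(m)\,\ell(\lambda_j,t_m)-\mathbb E\sum_{j:\,\mu_j=m}\ell(\lambda_j,\hat\theta_m)=\mathbb E\big[\Phi_m\,\ell(\hat\theta_m,t_m)\big]=G_m+\mathcal E_m.\tag{2}$$

Consider a sequence of pairs $(\lambda,m)$ with $m\to\infty$, and put
$$w:=\sqrt m\,F_m,\qquad u_j:=\frac{\lambda_j-m}{\sqrt m},\qquad I_s:=\{j:s\le u_j<s+1\},\qquad T:=\lceil\log m\rceil.$$
The sequence is *flat* if, for every fixed $B$, we have $F_i/F_m\to1$ uniformly over $|i-m|\le B\sqrt m$. It is *regular* if it is flat and
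$$\frac w2\le|I_s|\le2w\ \text{ for all integers }|s|\le T,\qquad \sqrt m\sum_{j:\,|u_j|\ge T}u_j^2f_j(m)\to0.$$

**Theorem 1** (Local gain)**.** *Let*
$$\kappa:=\frac1{2\pi}\int_{\mathbb R}\frac{\xi^2e^{-2\xi^2}}{1-e^{-\xi^2}}\,d\xi=\frac{\zeta(3/2)-1}{4\sqrt\pi}\approx0.2274.$$
*Along every flat sequence, $\liminf\sqrt m\,G_m\ge\kappa/2$. Along every regular sequence, $\sqrt m\,G_m\to\kappa/2$.*

The integral is evaluated by expanding the denominator as a geometric series. Where the expected profile is not flat, every rule is biased. This gives a bound with no assumption on $p$.

**Corollary 2.** *There are absolute constants $m_*$ and $C$ such that, for all means and every rule,*
$$\sum_{m\ge m_*}\min\{F_m,m^{-1/2}\}\le C\sum_{m\ge1}(G_m+\mathcal E_m).$$

## 6 Lower bound and best-case competitivity

No positive lower bound on $\epsilon_n(p,q)$ can hold for all $p$ and all $q$, since the oracle for $p$ is itself an estimator. For absolute discounting, however, there is a bound that holds for all $p$.

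**Theorem 3** (Lower bound at every distribution)**.** *Fix $\delta_{\max}\in(0,1)$. There are $c,C,d_0$, depending only on $\delta_{\max}$, such that the following holds for all $n$, $k$ and $p\in\Delta_k$ with $d\ge d_0$. If $\hat\delta\in(0,\delta_{\max}]$ is any function of the sample and of $p$, then*
$$\epsilon_n(p,q^{-\hat\delta})\ge c\,\frac{d^{1/(3+2\delta_{\max})}}{n}.\tag{3}$$
*Moreover,*
$$n\,\epsilon_n(p,q^{-\hat\delta})\ge c\sum_{m\ge m_*}\min\{F_m,m^{-1/2}\}-C\log d.\tag{4}$$

Some cap is needed. For the uniform distribution with $n$ fixed and $k\to\infty$, we have $d\to n$, while a discount close to $1$ makes the competitive loss arbitrarily small.

**Theorem 4** (Matching example)**.** *Fix $\delta\in(0,1)$. There are $C,d_0$, depending only on $\delta$, such that whenever $d'\ge d_0$, $n\ge Cd'^{\,5/(3+2\delta)}$ and $k\ge Cd'^{\,1/(1-\delta)}$, some $p\in\Delta_k$ satisfies $|d-d'|\le C$ and*
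$$\epsilon_n(p,q^{-\delta})\le C\,\frac{d^{1/(3+2\delta)}}{n}.$$
*It can be chosen with $p_j\propto j^{-1/\delta}$ for $Cd^{3/(3+2\delta)}\le j<k$.*

So the exponent in (3) is optimal for every cap. The example takes the most frequent categories of a power law and packs them into a narrow range. One additional category absorbs the remaining probability.

The pure power law does not attain this order. Let $p_j\propto j^{-\alpha}$ with $\alpha=1/\delta$ and $k\ge n$. Every level $m_*\le m\le cn^{2/(\alpha+2)}$ is then within $\sqrt m$ of some mean, so $F_m\ge cm^{-1/2}$. By (4), the loss is at least of order $d^{1/(1+2\delta)}/n$. For $\delta=1/2$, the guarantee of [FOOP17] is $d^{4/5}/n$, the pure power law loses at least order $d^{1/2}/n$, and the best distribution loses order $d^{1/4}/n$.

## 7 The hardest permutation class

Let $\nu:=1/\sqrt6$, and let $z\approx3.011$ be the first positive zero of the Bessel function $J_\nu$. Put
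$$c_*:=\tfrac32(z\kappa)^{2/3}\approx1.165.$$

**Theorem 5** (Hardest class)**.** *As $k\to\infty$, uniformly in $n\ge13k^{5/3}$,*
$$\sup_{p\in\Delta_k}r_n(\mathcal P_p)=\frac k{2n}-(c_*+o(1))\frac{k^{1/3}}n.$$
*The inequality "$\le$" holds uniformly in all $n>0$.*

In the extremal example, all but one of the means are quantiles of the density proportional to $J_\nu(z\sqrt{\lambda/M})^2$ on $(0,M)$, where $M=(z^2k/\kappa)^{2/3}$. Measured from $k/2$, the oracle saves about $z^2k/(2M)$ by shrinking, and a further $\kappa\sqrt M$ by Theorem 1. This choice of $M$ minimizes the total.

The first saving is a principal eigenvalue, as in the second-order minimax theory of bounded means [Lev80, Bic81, JM92]. The index $1/\sqrt6$ comes from the same risk expansion as Komaki's prior. The second saving grows with $M$, which is why the hardest range is finite however large $n$ is.

**Corollary 6.** *(a) There is an absolute $k_0$ such that, for $k_0\le k\le n$,*
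$$\frac k{2n}-\sup_{p\in\Delta_k}r_n(\mathcal P_p)\asymp\frac{k^{1/3}}n+\frac{k^2}{n^2}.$$
*(b) If $k\to\infty$ and $k=o(n^{3/5})$, then $r_n(\Delta_k)-\sup_pr_n(\mathcal P_p)\sim c_*k^{1/3}/n$.*

In the range of (b), one permutation class therefore recovers the minimax risk of the whole simplex up to a relative error of order $k^{-2/3}$, and no permutation class comes closer.

## 8 Conclusion

We found the smallest order of competitive loss that capped absolute discounting can have at a given effective dimension. We also found the largest risk that the permutation oracle can have at a given large alphabet size. Three questions remain: the sharp constant in (3), the sharp constant of Theorem 5 for $k$ beyond its stated range, and the extension of these results to a deterministic sample size.

## References

[Bic81] P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, 9, 1981.

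[BS04] D. Braess and T. Sauer. Bernstein polynomials and learning theory. *Journal of Approximation Theory*, 128, 2004.

[FOOP17] M. Falahatgar, M. Ohannessian, A. Orlitsky, and V. Pichapati. The power of absolute discounting: all-dimensional distribution estimation. In *NIPS*, 2017.

[Goo53] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 1953.

[GR09] E. Greenshtein and Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. In *Optimality: The Third Erich L. Lehmann Symposium*, 2009.

[HLP24] Z. Harchaoui, L. Liu, and S. Pal. Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli*, 30, 2024.

[HN24] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[HNSW25] Y. Han, J. Niles-Weed, Y. Shen, and Y. Wu. Besting Good–Turing: optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.

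[HO19] Y. Hao and A. Orlitsky. Doubly-competitive distribution estimation. In *ICML*, 2019.

[HO20] Y. Hao and A. Orlitsky. Profile entropy: a fundamental measure for the learnability and compressibility of discrete distributions. arXiv:2002.11665, 2020.

[HR55] J. Hannan and H. Robbins. Asymptotic solutions of the compound decision problem for two completely specified distributions. *Annals of Mathematical Statistics*, 26, 1955.

[JM92] I. Johnstone and B. MacGibbon. Minimax estimation of a constrained Poisson vector. *Annals of Statistics*, 20, 1992.

[KN95] R. Kneser and H. Ney. Improved backing-off for M-gram language modeling. In *ICASSP*, 1995.

[Kom12] F. Komaki. Asymptotically minimax Bayesian predictive densities for multinomial models. *Electronic Journal of Statistics*, 6, 2012.

[Lev80] B. Levit. On asymptotic minimax estimates of the second order. *Theory of Probability and Its Applications*, 25, 1980.

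[LH25] Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025, revised 2026.

[NEK94] H. Ney, U. Essen, and R. Kneser. On structuring probabilistic dependences in stochastic language modelling. *Computer Speech & Language*, 8, 1994.

[OD12] M. Ohannessian and M. Dahleh. Rare probability estimation under regularly varying heavy tails. In *COLT*, 2012.

[OS15] A. Orlitsky and A. T. Suresh. Competitive distribution estimation: why is Good–Turing good. In *NIPS*, 2015.

## A Proofs of the local gain

The elementary properties of $\ell$ in Lemma 12 are used throughout. Let $\phi$ be the standard normal density. Put $\pi_j:=f_j(m)/F_m$ and let $J\sim\pi$, so that $\theta_m=\mathbb E[\lambda_J]$. Stirling's formula gives
$$\pi_j=(1+o(1))\,\phi(u_j)/w\qquad\text{uniformly over }|u_j|\le T+1.\tag{5}$$

**Lemma 7.** *Along a flat sequence, $u_J$ converges to a standard normal variable in law and in all moments. Moreover, $w\to\infty$, and the measure placing mass $1/w$ at each $u_j$ converges vaguely to Lebesgue measure.*

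*Proof.* Let $v_j:=\sqrt m\log(\lambda_j/m)$. For fixed real $x$ and $s=\lfloor x\sqrt m\rfloor$,
$$\mathbb E\,e^{sv_J/\sqrt m}=\frac{F_{m+s}}{F_m}\cdot\frac{(m+s)!}{m!\,m^s}\longrightarrow e^{x^2/2}.$$
So $v_J$ is asymptotically standard normal, and each of its exponential moments stays bounded. The first claim follows, since $|u_j|\le e^{|v_j|}$ and $u_j-v_j\to0$ uniformly for bounded $v_j$. The limit has no atoms, so $\max_j\pi_j\to0$. The other two claims now follow from (5). ∎

### A.1 Lower bound in Theorem 1

Fix a continuous, compactly supported function $\omega$, and let $\bar\omega:=\omega*\phi$. Put
$$g(i):=\frac{\omega((i-m)/\sqrt m)}{w\sqrt m},\qquad\bar g_j:=\mathbb E\,g(\mu_j),\qquad S:=\sum_j\big(g(\mu_j)-\bar g_j\big)-g(m).$$
The estimate $\theta_me^{-S}$ is a function of $\Phi$, so it cannot do better than $\hat\theta_m$. Therefore
$$G_m\ge\sum_jf_j(m)\,\mathbb E\big[-\lambda_jS-\theta_m(e^{-S}-1)\,\big|\,\mu_j=m\big].$$
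By independence, $\mathbb E[S\mid\mu_j=m]=-\bar g_j$ and $\mathbb E[e^{-S}\mid\mu_j=m]\le e^{\bar g_j+V}$, where
$$V:=\tfrac12e^{2\|g\|_\infty}\sum_j\operatorname{Var}g(\mu_j)=\tfrac12e^{2\|g\|_\infty}\Big(\sum_iF_i\,g(i)^2-\sum_j\bar g_j^2\Big).$$
The numbers $w\sqrt m\,\bar g_j$ are bounded, and they equal $\bar\omega(u_j)+o(1)$ uniformly for bounded $u_j$. Flatness and Lemma 7 thus give $\limsup 2wmV\le\|\omega\|_2^2-\|\bar\omega\|_2^2$. Since $\theta_m\sim m$, expanding the exponential yields
$$G_m\ge F_m\big(\operatorname{Cov}(\lambda_J,\bar g_J)-\theta_mV-O(w^{-2})\big).$$
Hence
$$\liminf\sqrt m\,G_m\ge\int u\phi(u)\bar\omega(u)\,du-\tfrac12\big(\|\omega\|_2^2-\|\bar\omega\|_2^2\big).$$

The right side is continuous on $L^2$, so the bound holds for all $\omega\in L^2$. The Fourier transform of $\omega_0:=(u\phi)*\phi$ has modulus $|\xi|e^{-\xi^2}$. Take $\hat\omega=\hat\omega_0\,\mathbb 1\{|\xi|>\varepsilon\}/(1-e^{-\xi^2})$. By Plancherel's theorem, the right side tends to $\kappa/2$ as $\varepsilon\to0$. ∎

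### A.2 Leaving out one category

Let $P_j$ be the law of the profile of all counts except $\mu_j$, and write $\mathbb E_j$ for its expectation. Given $J$, draw $Y\sim P_J$.

The probability that $\mu_j=m$ and the other counts have profile $y$ is $f_j(m)P_j(y)$. Summing over $j$, first with weights $1$ and then with weights $\lambda_j$, gives
$$G_m=F_m\,\mathbb E\,\ell\big(\mathbb E[\lambda_J\mid Y],\,\theta_m\big).\tag{6}$$
Leave-one-out representations of this kind are used in [GR09, HN24].

For a vector $a$ supported on the support of $\pi$, define
$$\|a\|_*:=\big\|\mathbb E[a_J/\pi_J\mid Y]\big\|_2=\sup\Big\{\sum_ja_j\mathbb E_jH:\ H\text{ bounded},\ \sum_j\pi_j\mathbb E_jH^2\le1\Big\}.$$
Jensen's inequality gives $\|a\|_*^2\le\sum_ja_j^2/\pi_j$. The next lemma reduces this norm to additive statistics. A related linearization of averages over permutations appears in [HLP24].

**Lemma 8.** *Let $I$ be a set of at least two categories with positive means, and let $\chi:=\max_{i,j\in I}\chi^2(f_i\|f_j)$. Let $a$ be supported on $I$, with $\sum_ja_j=0$. Put*
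$$\mathcal N(a):=\max_{j_0\in I}\ \sup\Big\{\sum_ja_j\mathbb E\,g(\mu_j):\ g\text{ bounded},\ \sum_{j\in I\setminus\{j_0\}}\operatorname{Var}g(\mu_j)\le1\Big\}.$$
*Then*
$$\sqrt{\pi(I)}\,\|a\|_*\le\min\Big\{\sqrt\chi\,\|a\|_2,\ \ \mathcal N(a)+\chi\sqrt{\tfrac2{|I|-1}}\,\|a\|_2\Big\}.$$

*Proof.* Let $H$ be as in the definition of $\|a\|_*$. Some $j_0\in I$ has $\mathbb E_{j_0}H^2\le1/\pi(I)$. Regard $H$ as a symmetric function of the independent counts $(\mu_j)_{j\ne j_0}$. All sums below are over $I':=I\setminus\{j_0\}$.

Giving coordinate $j$ the law $f_{j_0}$ turns $P_{j_0}$ into $P_j$. Since the entries of $a$ sum to zero, the quantity to be bounded is
$$\mathbb E\Big[H\sum_jh_j(\mu_j)\Big],\qquad\text{where } h_j:=a_j\Big(\frac{f_{j_0}}{f_j}-1\Big).$$
Each $h_j(\mu_j)$ is centered, and $\|h\|^2:=\sum_j\mathbb E\,h_j(\mu_j)^2\le\chi\|a\|_2^2$. Cauchy–Schwarz gives the first bound.

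In the Hilbert space of centered arrays with this norm, write $h=h'+h''$, where $h'$ is the projection onto the closure of the arrays $(g-\mathbb Eg(\mu_j))_j$ with $g$ bounded. The inner product of $h$ with such an array is $-\sum_{j\in I}a_j\mathbb Eg(\mu_j)$. So $\|h'\|\le\mathcal N(a)$. Orthogonality gives $\sum_jh_j''(x)f_j(x)=0$ for every $x$.

For $i\ne j$, exchanging the two coordinates gives
$$\mathbb E\Big[H\,h_j''(\mu_j)\frac{f_j}{f_i}(\mu_i)\Big]=\mathbb E\Big[H\,\frac{h_j''f_j}{f_i}(\mu_i)\Big].$$
Summed over $j\ne i$, the right side is $-\mathbb E[H\,h_i''(\mu_i)]$. Averaging over $i$, we obtain
$$\mathbb E\Big[H\sum_jh_j''(\mu_j)\Big]=\frac1{|I'|}\,\mathbb E\Big[H\sum_{i\ne j}h_j''(\mu_j)\Big(1-\frac{f_j}{f_i}(\mu_i)\Big)\Big].$$
Both factors in each summand are centered, so summands belonging to different unordered pairs are orthogonal. The double sum therefore has second moment at most $2|I'|\chi\|h\|^2$. Cauchy–Schwarz gives the second bound. ∎

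### A.3 Upper bound in Theorem 1

Let $a_j:=\pi_j(u_j-\mathbb Eu_J)$. We first show that, along a regular sequence,
$$\limsup w\|a\|_*^2\le\kappa.\tag{7}$$
Recall that $\chi^2(f_i\|f_j)=\exp((\lambda_i-\lambda_j)^2/\lambda_j)-1$.

*Removing the tails.* Let $\tilde a_j:=\pi_j(u_j-\tilde u)\mathbb 1\{-T\le u_j<T\}$, where $\tilde u$ makes the entries sum to zero. Regularity says that $\sum_{|u_j|\ge T}\pi_ju_j^2=o(1/w)$. Hence $\tilde u\to0$, and
$$\|a-\tilde a\|_*^2\le\sum_j(a_j-\tilde a_j)^2/\pi_j=o(1/w).$$

Let $\mathbf e_s$ be the uniform probability vector on $I_s$, and let $\tau_s:=\sum_{u_j\ge s}\tilde a_j=-\sum_{u_j<s}\tilde a_j$. Then $\tilde a=\sum_{-T\le s<T}b_s$, where
$$b_s:=\tilde a\,\mathbb 1_{I_s}+\tau_{s+1}\mathbf e_{s+1}-\tau_s\mathbf e_s.$$
Each $b_s$ sums to zero and is supported on $I_s\cup I_{s+1}$, where $\chi\le e^5$. By (5) and regularity,
$$\|b_s\|_2\le Ce^{-s^2/2+C|s|}w^{-1/2},\qquad \pi(I_s)\ge ce^{-s^2/2-C|s|}.$$
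The first bound of Lemma 8 gives $\sqrt w\|b_s\|_*\le Ce^{-s^2/5}$. It therefore suffices to treat $a^A:=\sum_{-A\le s<A}b_s$ for a fixed integer $A$, and then let $A\to\infty$.

The signed measure with masses $a_j^A$ at the points $u_j$ converges weakly to the one with density
$$u\phi(u)\mathbb 1_{[-A,A]}+\phi(A)\big(\mathbb 1_{[A,A+1]}-\mathbb 1_{[-A,1-A]}\big).$$
Let $\phi_A(u)$ be the integral of this density over $(u,\infty)$. Then $\phi_A$ has compact support, and $\phi_A\to\phi$ in $L^2$ as $A\to\infty$.

*The central part.* Apply the second bound of Lemma 8 with $I=\{j:|u_j|\le B\}$ and $B=\min\{T,(\log w)^{1/4}\}$. Here $\pi(I)\to1$, $\chi=w^{o(1)}$, $|I|\ge w/2$ and $\|a^A\|_2=O(w^{-1/2})$. So
$$\sqrt w\|a^A\|_*\le(1+o(1))\sqrt w\,\mathcal N(a^A)+o(1).$$

Take any sequence of indices $j_0$ and bounded functions $g$ with $\sum_{j\in I\setminus\{j_0\}}\operatorname{Var}g(\mu_j)\le w$. The function $\bar g(u):=\mathbb E\,g(\mathrm{POI}(m+u\sqrt m))$ extends to an entire function, and we may assume $\bar g(0)=0$. Parseval's identity for the Charlier polynomials reads
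$$\operatorname{Var}g(\mu_j)=\sum_{r\ge1}\frac{(\lambda_j/m)^r}{r!}\,\bar g^{(r)}(u_j)^2.\tag{8}$$
Some $j\in I_0\setminus\{j_0\}$ has variance at most $3$. At that point, $|\bar g^{(r)}(u_j)|\le\sqrt{3\,r!}$ for all $r\ge1$. Thus the functions $\bar g$ are uniformly bounded on compact subsets of $\mathbb C$. By Montel's theorem, we may pass to a subsequence along which they converge locally uniformly, with all derivatives.

Let $h$ be the limit of $\bar g'$. Sum (8) over $j$, keeping finitely many $r$ and a bounded range of $u_j$. Use Lemma 7 to pass to the limit, and then remove the two truncations. This gives
$$1\ge\sum_{r\ge1}\frac{\|h^{(r-1)}\|_2^2}{r!}=\frac1{2\pi}\int\frac{e^{\xi^2}-1}{\xi^2}\,|\hat h(\xi)|^2\,d\xi.$$
In particular $\|h\|_2\le1$. By Cauchy–Schwarz,
$$\Big(\int\phi h\Big)^2\le\frac1{2\pi}\int\frac{\xi^2e^{-\xi^2}}{e^{\xi^2}-1}\,d\xi=\kappa.$$
Integrating by parts, $\sum_ja_j^A\bar g(u_j)\to\int\phi_Ah\le\sqrt\kappa+\|\phi_A-\phi\|_2$. The same quantity therefore bounds $\limsup\sqrt w\,\mathcal N(a^A)$, which proves (7).

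*From variance to loss.* Let $\eta:=\mathbb E[u_J\mid Y]$, so that $\operatorname{Var}\eta=\|a\|_*^2$. On $\{\eta\ge-2T\}$, the loss in (6) is at most $(\frac12+o(1))(\eta-\mathbb E\eta)^2$.

On $\{\eta<-2T\}$, the loss is at most $C\eta^2$, and $|\eta|\le2\,\mathbb E[|u_J|\mathbb 1\{u_J<-T\}\mid Y]$. By regularity, this event contributes $o(1/w)$. Hence $G_m\le F_m(\kappa+o(1))/(2w)$, as required. ∎

### A.4 Proof of Corollary 2

**Lemma 9.** *Consider a sequence of means, rules and levels $m\to\infty$. If $\sum_{|i-m|\le B\sqrt m}\mathcal E_i=o(w)$ for every fixed $B$, then the sequence is flat.*

*Proof.* With $x_i:=\sqrt{iF_i}$, we have $|x_{i+1}-\sqrt{t_i/i}\,x_i|\le\sqrt{\mathcal E_i}$. Within $|i-m|\le B\sqrt m$, every product of consecutive factors $\sqrt{t_i/i}$ is $1+o(1)$. By Cauchy–Schwarz, the errors $\sqrt{\mathcal E_i}$ sum to $o((w\sqrt m)^{1/2})=o(x_m)$. So $x_i/x_m\to1$ uniformly. ∎

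We claim that there is an absolute $B$ such that every $m\ge m_*:=4B^2$ satisfies
$$G_m\ge\frac\kappa{4\sqrt m}\qquad\text{or}\qquad F_m\le\frac B{\sqrt m}\sum_{|i-m|\le B\sqrt m}\mathcal E_i.$$
Otherwise, counterexamples for $B=1,2,\dots$ would form a flat sequence by Lemma 9, contradicting Theorem 1. Now sum over $m\ge m_*$. Each $\mathcal E_i$ receives total weight $O(B^2)$, and the corollary follows. ∎

## B Proofs for absolute discounting

Fix a deterministic discount $\delta$. Put $t_m=m-\delta$ for $m\ge1$, and $D_\delta:=\delta D+\mathbb 1\{D=0\}$. The estimator (1) gives weight $t_m\Phi_m$ to level $m\ge1$ and weight $D_\delta$ to level $0$, and divides by the total weight $\max\{N,1\}$. Comparing with the oracle and using (2),
$$n\,\epsilon_n(p,q^{-\delta})=\mathbb E\,\ell\big(\mathbb E[\Lambda_0\mid\Phi],D_\delta\big)+\sum_{m\ge1}(G_m+\mathcal E_m)-\mathbb E\,\ell(n,\max\{N,1\}).\tag{9}$$
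The last expectation is bounded by an absolute constant, by Lemma 12.

### B.1 Reduction to a fixed discount

**Lemma 10.** *For every $p$ with $d\ge2$, there is a deterministic $\delta_*\in(0,\delta_{\max}]$ such that every $\hat\delta$ as in Theorem 3 satisfies*
$$n\,r_n(p,q^{-\hat\delta})\ge n\,r_n(p,q^{-\delta_*})-C\log d,$$
*where $C$ depends only on $\delta_{\max}$.*

*Proof.* If $N\ge1$, then $n$ times the loss of $q^{-\delta}$ is $-\Psi(\delta)$ plus a term free of $\delta$, where
$$\Psi(\delta):=\Lambda_0\log\delta-\sum_{r\ge1}\frac{\delta^r}rV_r,\qquad V_r:=\sum_{j:\,\mu_j\ge1}\lambda_j\mu_j^{-r}.$$
If $N=0$, the loss does not depend on $\delta$. Let $\delta_*$ maximize $\mathbb E\Psi$ on $(0,\delta_{\max}]$. It suffices to bound $\mathbb E\sup_\delta[\Psi(\delta)-\Psi(\delta_*)]$.

Write $x=\delta/\delta_*$ and $Q=\mathbb EV_2$. Since $\mathbb E\Lambda_0=F_1$, first-order optimality and concavity give
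$$\mathbb E\Psi(\delta)-\mathbb E\Psi(\delta_*)\le F_1(\log x-x+1)-\tfrac12Q(\delta-\delta_*)^2.$$
With $V:=\sum_r\delta_{\max}^{r-1}|V_r-\mathbb EV_r|$, it follows that
$$\Psi(\delta)-\Psi(\delta_*)\le\Lambda_0\log x-F_1(x-1)+V|\delta-\delta_*|-\tfrac12Q(\delta-\delta_*)^2\le\ell(\Lambda_0,F_1)+\frac{V^2}{2Q}.$$

For $\mu\sim\mathrm{POI}(\lambda)$, the variance of $\mu^{-r}\mathbb 1\{\mu\ge1\}$ is at most $C\min\{\lambda,\lambda^{-3}\}$, uniformly in $r\ge1$. For large $\lambda$, this follows by centering at $1/\lambda$ if $r=1$, and by using the second moment if $r\ge2$. Also $Q\ge c\sum_j\min\{\lambda_j^2,1/\lambda_j\}$. Hence $\operatorname{Var}V_r\le CQ$ for all $r$, and $\mathbb EV^2\le CQ$.

Next, Jensen's inequality conditional on $\mu_j=0$ gives
$$\mathbb E\,\ell(\Lambda_0,F_1)\le\sum_jf_j(1)\log(1+\lambda_j/F_1).$$
The terms with $\lambda_j\le2\log d$ total at most $2\log d$. There are at most $2d$ other terms. Since $F_1\ge f_j(1)$, each of them is at most $\lambda_j(\lambda_j+1)e^{-\lambda_j}\le C/d$. ∎

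### B.2 Proof of Theorem 3

Inequality (4) follows from (9), Corollary 2 and Lemma 10.

For (3), fix $\delta\le\delta_{\max}$ and put $Z:=1+\sum_{m\ge1}(G_m+\mathcal E_m)$. By (9) and Lemma 10, it suffices to prove $d\le CZ^{3+2\delta_{\max}}$. Let $M:=\lceil KZ^2\rceil$ for a large absolute constant $K$. We split $d=\sum_{m\ge1}F_m$ at $M$.

*Low levels.* If $K$ is large, Corollary 2 gives a level $m'\in[m_*,M]$ with $F_{m'}\le1$. Define $s_1=1$ and $s_{m+1}=s_m(m-\delta)/(m+1)$. Then $s_m\asymp m^{-1-\delta}$, uniformly in $\delta\le\delta_{\max}$. With $y_m:=\sqrt{F_m/s_m}$,
$$\mathcal E_m=(m-\delta)s_m\,\ell(y_{m+1}^2,y_m^2)\ge cm^{-\delta}(y_{m+1}-y_m)^2.$$
By Cauchy–Schwarz, every $m\le M$ has $y_m^2\le2y_{m'}^2+CZM^{1+\delta}\le CZM^{1+\delta}$. Thus $F_m\le CZ(M/m)^{1+\delta_{\max}}$, and
$$\sum_{1\le m\le M}F_m\le CZM^{1+\delta_{\max}}\le CZ^{3+2\delta_{\max}}.$$

*High levels.* Let $d_1:=\sum_{m>M}F_m$ and $a_m:=\sqrt{F_m}$. Since $\mathcal E_m\ge(\sqrt{m+1}\,a_{m+1}-\sqrt{m-\delta}\,a_m)^2$,
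$$\sum_{m>M}m(a_{m+1}-a_m)^2\le C(Z+d_1/M).$$
As $F_m\to0$, telescoping and Cauchy–Schwarz give
$$W:=\sup_{m>M}\sqrt m\,F_m\le\sum_{m>M}\sqrt m\,|a_{m+1}^2-a_m^2|\le C\sqrt{d_1(Z+d_1/M)}.$$
For $m>M$ we have $F_m\le(1+W)\min\{F_m,m^{-1/2}\}$. Corollary 2 therefore yields
$$d_1\le CZ(1+W)\le CZ+CZ^{3/2}\sqrt{d_1}+Cd_1/\sqrt K,$$
with $C$ independent of $K$. For large $K$ the last term is absorbed into the left side, and $d_1\le CZ^3$. ∎

### B.3 Proof of Theorem 4

Choose a smooth function $v$ on $[0,1]$ that equals $1$ on $[0,\frac12]$, is positive on $[0,1)$, has a simple zero at $1$, and satisfies
$$\int_{1/2}^1x^{-1-\delta}v(x)^2\,dx=\int_{1/2}^\infty x^{-1-\delta}\,dx.\tag{10}$$
Define $M$ by $d'=M^{3/2+\delta}\Gamma(1-\delta)/\delta$. We use the means of Lemma 13 with $\gamma(x)=x^{-1-\delta}v(x)^2$.

Their density $\rho$ agrees with $\rho_0(\lambda):=M^{3/2+\delta}\lambda^{-1-\delta}$ on $(0,M/2]$. By (10), the two densities also have the same mass above $M/2$. Hence
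$$\lambda_j=\big(M^{3/2+\delta}/(\delta j)\big)^{1/\delta}\qquad\text{for }CM^{3/2}\le j<k.$$
The assumption on $k$ gives $\int_0^{\lambda_{k-1}}\lambda\rho\le1$, as Lemma 13 requires. Also $\sum_{j<k}\lambda_j\le\int\lambda\rho\le CM^{5/2}\le n$, so we may set $\lambda_k:=n-\sum_{j<k}\lambda_j$.

Apply the quadrature bound (16) and compare $\rho$ with $\rho_0$. This gives $d=d'+O(1)$ and, uniformly for $1\le m\le M/4$,
$$F_m=M^{3/2+\delta}\frac{\Gamma(m-\delta)}{m!}+O(1),\qquad F_m(\theta_m-t_m)=\sum_j(\lambda_j-t_m)f_j(m)=O(1).\tag{11}$$
Here we used $\int(\lambda-t_m)\,\mathrm{poi}(\lambda,m)\rho_0\,d\lambda=0$, and the fact that $\mathrm{poi}(\lambda,m)$ is exponentially small for $\lambda\ge M/2$. In particular $F_1=\delta d+O(1)$. We now show that (9) is $O(\sqrt M)$.

*Level 0.* By Jensen's inequality, the first term of (9) is at most $\mathbb E\,\ell(\Lambda_0,D_\delta)$. The variable $\Lambda_0-\delta D$ has mean $O(1)$ and variance $O(d)$, so the event $\{D\ge d/2\}$ contributes $O(1)$. Its complement has probability at most $e^{-d/8}$, and there $\ell(\Lambda_0,D_\delta)\le C(\Lambda_0^2+d)$. Since $\|\Lambda_0\|_4\le\sum_j\lambda_je^{-\lambda_j/4}\le Cd$, the complement also contributes $O(1)$.

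*Levels $1\le m<M^{0.1}$.* Let $Y_m:=\Lambda_m-t_m\Phi_m$. By (2) and Jensen's inequality,
$$G_m+\mathcal E_m\le\mathbb E\Big[\frac{Y_m^2}{t_m\Phi_m}\mathbb 1\{\Phi_m>0\}\Big].$$
By (11), $\Sigma_m:=\sum_jf_j(m)(\lambda_j-t_m)^2\le Cm^2F_m$ and $\mathbb EY_m^2\le\Sigma_m+O(1)$. So $\{\Phi_m\ge F_m/2\}$ contributes $O(m)$.

On the complement, use $Y_m^2/\Phi_m\le\sum_{j:\,\mu_j=m}(\lambda_j-t_m)^2$ together with
$$\Pr(\Phi_m<F_m/2\mid\mu_j=m)\le\Pr(\Phi_m<F_m/2)\le e^{-F_m/8}.$$
This contributes at most $\Sigma_me^{-F_m/8}/t_m=O(m)$. These levels total $O(M^{0.2})$.

*Levels $m\ge M^{0.1}$.* Lemma 13 bounds the sum of the gains by $O(\sqrt M)$. It gives the same bound for the sum of the biases over $m\ge M/4$. For $m\le M/4$, (11) gives $\mathcal E_m\le C/(mF_m)\le C/(m\sqrt M)$, which sums to $O(1)$.

Since $\sqrt M\asymp d^{1/(3+2\delta)}$, the proof is complete. ∎

## C Proofs for the hardest class

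For a rule $t$, write $\mathsf r(x):=\mathbb E\,\ell(x,t_\mu)$, where $\mu\sim\mathrm{POI}(x)$.

**Lemma 11.** *There is a rule, with $t_m=m+\frac34$ for all large $m$, such that*
$$\tfrac12-\mathsf r(x)\ge\frac c{1+x}\ \text{ for all }x\ge0,\qquad \tfrac12-\mathsf r(x)\sim\frac5{96x}\ \text{ as }x\to\infty.$$

*Proof.* Suppose $t_m=m+\beta$ for large $m$. The first four moments of $\mu-x+\beta$ are $\beta$, $x+\beta^2$, $(1+3\beta)x+O(1)$ and $3x^2+O(x)$. Taylor expansion of the logarithm gives, as in [Kom12],
$$\mathsf r(x)=\frac12+\frac{6\beta^2-12\beta+5}{12x}+O(x^{-2}).$$
For $\beta=\frac34$, this is the second claim.

Start from $t_0=\frac12$, $t_1=2$ and $t_m=m+\frac34$ for $m\ge2$. Braess and Sauer [BS04] proved that, for two categories and exactly $n$ samples, the estimator proportional to $t_{\mu_j}$ has worst-case KL-risk $(1+o(1))/(2n)$. Take $p_1=x/n$. Then $n$ times the loss is at least $\ell(x,nq_1)$, so Fatou's lemma gives $\mathsf r(x)\le\frac12$.

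It remains to make this inequality strict. Choose $x_1$ with $\mathsf r(x)\le\frac12-\frac1{20x}$ for $x\ge x_1$, and an integer $m_1>x_1+1$. Lower $t_{m_1}$ by a small $\eta$. Since $\partial_t\ell(x,t)=1-x/t$, this strictly lowers $\mathsf r$ on $(0,x_1]$. Beyond $x_1$, it raises $\mathsf r$ by at most $\eta x\,\mathrm{poi}(x,m_1)\le\frac1{40x}$.

Now lower $t_0$ by a much smaller $\eta'$. This strictly lowers $\mathsf r$ on $[0,\frac14]$, and raises it elsewhere by at most $4\eta'xe^{-x}$. The first claim follows by continuity. ∎

We use this rule for the rest of the appendix. Summing (2) over the levels gives
$$\frac k2-R(\lambda)=U+\sum_{m\ge0}\mathcal E_m+\sum_{m\ge0}G_m,\qquad U:=\sum_j\big(\tfrac12-\mathsf r(\lambda_j)\big),\tag{12}$$
where every term is nonnegative. We compare the first two terms on the right with the quadratic form
$$\mathcal Q(b):=\int_0^\infty\Big(2\lambda\,b'(\lambda)^2+\frac{b(\lambda)^2}{12\lambda}\Big)d\lambda.$$

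### C.1 Upper bound in Theorem 5

Put $L:=k^{1/3}$. We must show that (12) is at least $(c_*-o(1))L$ for arbitrary means. We may assume that it is at most $2L$.

*Setup.* By Lemma 11, $\sum_mF_m/(m+1)\le\sum_j2/(1+\lambda_j)\le CL$. So there is an integer $m_0\in[\sqrt L,L]$ with $F_{m_0}\le CL/\log L$. Also $\sum_{m\le m_0}F_m\le CL^2=o(k)$. With $W:=L^{1.1}$, define
$$\mathcal A:=\{m\ge m_0:\sqrt m\,F_m>W\},\qquad X:=\sum_{m\in\mathcal A}m^{-1/2},\qquad b_m:=\big(\sqrt{F_m}-\sqrt W\,m^{-1/4}\big)_+\quad(m\ge m_0).$$
The set $\mathcal A$ is finite. Let $b(\lambda)$ be the piecewise linear function through $(0,0)$ and the points $(m,b_m)$ for $m\ge m_0$.

*Gain.* Since $\sum_m\mathcal E_m\le2L=o(W)$, Lemma 9 shows that every sequence of levels chosen from $\mathcal A$ is flat. By Theorem 1,
$$\sum_mG_m\ge(\kappa/2-o(1))X.\tag{13}$$

*Bias.* Put $\alpha_m:=\sqrt{m+1}$ and $\beta_m:=\sqrt{m+3/4}$. For a sequence $x$, write $\nabla x_m:=\alpha_mx_{m+1}-\beta_mx_m$.

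Suppose that $m\ge m_0$ and that $m$ or $m+1$ is in $\mathcal A$. The larger of $\alpha_m\sqrt{F_{m+1}}$ and $\beta_m\sqrt{F_m}$ is then at least $\sqrt W$, while their difference is at most $\sqrt{2L}$. Their ratio tends to $1$ uniformly, so $\mathcal E_m\ge(2-o(1))(\nabla\sqrt F)_m^2$. Since taking positive parts is a contraction, we also have
$$|\nabla b_m|\le|(\nabla\sqrt F)_m|+C\sqrt W\,m^{-3/4}.$$
For all other $m\ge m_0$, $\nabla b_m=0$. As $\sum_{m\ge m_0}Wm^{-3/2}=o(L)$, we conclude that
$$\sum_m\mathcal E_m\ge2\sum_{m\ge m_0}(\nabla b_m)^2-o(L).$$

Now use the identity
$$(\nabla b_m)^2=\alpha_m\beta_m(b_{m+1}-b_m)^2+\frac{b_{m+1}^2-b_m^2}8+\frac{(\alpha_m-\beta_m)^2}2\big(b_m^2+b_{m+1}^2\big).$$
The middle terms sum to $-b_{m_0}^2/8=o(L)$. Also $\alpha_m\beta_m\ge m+\frac12$ and $(\alpha_m-\beta_m)^2\sim1/(64m)$. Therefore
$$\sum_m\mathcal E_m\ge(1-o(1))\int_{m_0}^\infty\Big(2\lambda b'^2+\frac{b^2}{32\lambda}\Big)d\lambda-o(L).$$

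*The term $U$.* We have $\sum_{m\ge m_0}\mathrm{poi}(x,m)/(m+1)=\Pr(\mathrm{POI}(x)>m_0)/x$. This is at most $1/x$, and it tends to zero uniformly for bounded $x$. So Lemma 11 gives
$$U\ge\Big(\frac5{96}-o(1)\Big)\sum_{m\ge m_0}\frac{F_m}m\ge\Big(\frac5{96}-o(1)\Big)\int_{m_0}^\infty\frac{b^2}\lambda\,d\lambda.$$
Note that $\frac1{32}+\frac5{96}=\frac1{12}$. The interval $[0,m_0]$ contributes $O(b_{m_0}^2)=o(L)$ to $\mathcal Q(b)$. Hence
$$U+\sum_m\mathcal E_m\ge(1-o(1))\mathcal Q(b)-o(L).\tag{14}$$

*Mass.* By Corollary 2,
$$\sum_{m\ge m_0}(\sqrt{F_m}-b_m)^2=\sum_{m\ge m_0}\min\{F_m,Wm^{-1/2}\}\le CWL=o(k).$$
Since $\sum_mF_m=k$, this gives $\sum_{m>m_0}b_m^2=(1-o(1))k$. By (14), $\sum_{m\ge m_0}(b_{m+1}-b_m)^2=O(L)$. It follows that $\int b^2\ge(1-o(1))k$.

*Conclusion.* Every connected component $(\lambda',\lambda'')$ of $\{b>0\}$ satisfies
$$2\sqrt{\lambda''}-2\sqrt{\lambda'}\le X':=X+2\sqrt{m_0}+2=X+o(L).$$
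Apply Lemma 14 to each component, and combine with (12), (13) and (14):
$$\frac k2-R(\lambda)\ge(1-o(1))\Big(\frac{2z^2k}{X'^2}+\frac{\kappa X'}2\Big)-o(L).$$
The minimum of the bracket over $X'>0$ is $c_*L$. ∎

### C.2 Lower bound in Theorem 5

Let $M:=(z^2k/\kappa)^{2/3}$. Use the means of Lemma 13 with $\gamma(x)\propto J_\nu(z\sqrt x)^2$, normalized so that $\int_0^1\gamma=\kappa/z^2$. Then $\int\rho=k$, and the hypotheses of that lemma hold with $\beta=\nu$. Since $\nu<\frac12$, we have $z<\pi$, and so $kM\le13k^{5/3}\le n$. We may therefore set $\lambda_k:=n-\sum_{j<k}\lambda_j$.

Only $O(M^{3/2-0.9(1+\nu)})=o(\sqrt M)$ means are at most $2M^{0.1}$. Each of them contributes at most $\frac12$ to $U$. By (2), each also contributes at most $\frac12$ to the upper bound
$$\sum_{m<M^{0.1}}(G_m+\mathcal E_m)\le\sum_j\mathbb E\big[\ell(\lambda_j,t_{\mu_j})\mathbb 1\{\mu_j<M^{0.1}\}\big].$$
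Every other mean contributes at most $C\lambda_j^2e^{-\lambda_j/8}$ to this bound. So the levels below $M^{0.1}$ total $o(\sqrt M)$.

Apply Lemma 11 and (16) to $U$, and Lemma 13 to the remaining levels. Then (12) gives
$$\frac k2-R(\lambda)\le\frac5{96}\int\frac\rho\lambda+\int\frac{(\lambda\rho'+\rho/4)^2}{2\lambda\rho}+(\kappa+o(1))\sqrt M.$$
Since $\int\rho'=0$, the two integral terms add up to $\mathcal Q(\sqrt\rho)$. By Lemma 14, this equals $z^2k/(2M)=\kappa\sqrt M/2$. The total is $(\frac32\kappa+o(1))\sqrt M=(c_*+o(1))k^{1/3}$. ∎

### C.3 Proof of Corollary 6

(a) By (12), Lemma 11 and Jensen's inequality, $k/2-R(\lambda)\ge ck^2/(k+n)$. Together with Theorem 5, this proves the lower bound.

For the upper bound, note that $R$ is superadditive over disjoint groups of categories. Indeed, it is the Bayes risk for the loss $\sum_j\ell$ under a random relabeling. Revealing which labels belong to each group can only lower this risk, and it splits the problem into independent ones.

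Let $k':=\min\{k,\lfloor(n/(13k))^{3/2}\rfloor\}$. If $k'=0$, then $k\le13k^2/n$ and the bound is trivial. Otherwise, split $[k]$ into $\lceil k/k'\rceil$ groups of sizes $k_i\le k'$. Give group $i$ the total mean $nk_i/k\ge13k_i^{5/3}$. By Theorem 5, its means can be chosen with $R\ge k_i/2-Ck_i^{1/3}$. Hence
$$k/2-R(\lambda)\le Ck\,k'^{-2/3}\le C(k^{1/3}+k^2/n).$$

(b) Normalizing the rule of Lemma 11 gives an estimator whose risk is at most $\frac1n\sum_j\mathsf r(\lambda_j)\le k/(2n)$.

For the reverse inequality, take the Dirichlet$(2,\dots,2)$ prior. Put $a_j=\mu_j+2$ and $A=N+2k$. The posterior risk of the Bayes estimator is $\sum_j\frac{a_j}A(h(a_j)-h(A))$, where
$$h(a):=\frac{\Gamma'(a+1)}{\Gamma(a+1)}-\log a\in\Big[\frac1{2a}-\frac1{12a^2},\ \frac1{2a}\Big].$$
This risk is at least $\frac1A\big(\frac{k-1}2-\sum_j\frac1{12a_j}\big)$. Moreover $\mathbb E[1/a_j\mid N]\le\mathbb E[1/p_j]/(N+1)\le2k/(N+1)$. Averaging over $N$ gives $n\,r_n(\Delta_k)\ge k/2-O(1+k^2/n)$.

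When $k=o(n^{3/5})$, this error is $o(k^{1/3})$, and Theorem 5 completes the proof. ∎

## D Tools

**Lemma 12.** *The function $\ell$ is jointly convex and homogeneous of degree one, and*
$$(\sqrt a-\sqrt b)^2\le\ell(a,b)\le\min\Big\{\frac{(a-b)^2}b,\ \frac{(a-b)^2}{2\min\{a,b\}}\Big\}.$$
*As $a/b\to1$, $\ell(a,b)\sim(a-b)^2/(2b)\sim2(\sqrt a-\sqrt b)^2$. For fixed $|\tau|<1$ and $\mu\sim\mathrm{POI}(x)$, the expectation $\mathbb E[\ell(x,\mu+\tau)\mathbb 1\{\mu\ge1\}]$ is bounded uniformly in $x$.*

*Proof.* All but the last claim are standard. For $\mu\ge1$, we have $\ell(x,\mu+\tau)\le C+C(x-\mu-1)^2/(\mu+1)$. Moreover $\mathbb E[(x-\mu-1)^2/(\mu+1)]=1-xe^{-x}\le1$. ∎

**Lemma 13** (Quantile means)**.** *Fix $-2<\beta\le\frac12$ and a positive $C^2$ function $\gamma$ on $(0,1)$ with*
$$\gamma(x)\asymp x^\beta(1-x)^2,\qquad|\gamma^{(r)}(x)|\le\frac{C\gamma(x)}{(x(1-x))^r}\quad(r=1,2).$$
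*Let $\rho(\lambda):=\sqrt M\,\gamma(\lambda/M)$ on $(0,M)$, and $\rho:=0$ elsewhere. Define $\lambda_j$ for $j<k$ by $\int_{\lambda_j}^M\rho=j$, and let $\lambda_k\ge0$ be arbitrary. Assume that $\int_0^{\lambda_{k-1}}\min\{\lambda,1\}\rho\le1$. Let $t_m=m+\tau$ for $m\ge M^{0.1}$, where $|\tau|<1$ is fixed. Then, as $M\to\infty$, uniformly in $k$ and $\lambda_k$,*
$$\begin{aligned}\sum_{m\ge M^{0.1}}G_m&\le(\kappa+o(1))\sqrt M,\\ \sum_{m\ge\max\{M^{0.1},\,x_0M\}}\mathcal E_m&\le\sqrt M\Big(\int_{x_0}^1\frac{(x\gamma'+(1-\tau)\gamma)^2}{2x\gamma}\,dx+o(1)\Big).\end{aligned}\tag{15}$$
*Here $x_0\in(0,1)$ is fixed, and $x_0=0$ is allowed if $\beta>0$.*

*Proof.* With $\lambda_0:=M$, each interval $(\lambda_j,\lambda_{j-1})$ for $j<k$ has $\rho$-mass one. So any function $h$ of total variation $\mathrm{TV}(h)$ satisfies
$$\Big|\sum_jh(\lambda_j)-\int h\rho\Big|\le\mathrm{TV}(h)+2\sup_\lambda\frac{|h(\lambda)|}{\min\{\lambda,1\}}.\tag{16}$$
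Apply this to $\mathrm{poi}(\lambda,m)$, and to $(\lambda-m-1)\mathrm{poi}(\lambda,m)=-\partial_\lambda(\lambda\,\mathrm{poi}(\lambda,m))$. After integrating by parts we obtain, for $m\ge1$,
$$F_m=\int\mathrm{poi}(\lambda,m)\rho\,d\lambda+O(m^{-1/2}),\qquad F_m(\theta_m-m-1)=\int\mathrm{poi}(\lambda,m)\lambda\rho'\,d\lambda+O(1).\tag{17}$$

*Bulk.* Let $M^{0.1}\le m\le M-M^{0.6}$ and $x:=m/M$. All estimates below are uniform in this range. We have $\sqrt m\,\rho(m)\ge cM^{0.1}$ and $\sqrt m\,(1-x)\ge cM^{0.05}$. On the window $|\lambda-m|\le(T+1)\sqrt m$, the derivative bounds therefore give
$$\rho(\lambda)=(1+o(1))\rho(m),\qquad\lambda\rho'(\lambda)=m\rho'(m)+o\Big(\frac{\rho(m)}{1-x}\Big).$$

Outside the window, with $u=(\lambda-m)/\sqrt m$,
$$(1+u^2)\,\mathrm{poi}(\lambda,m)\le C\min\{\lambda,1\}\,e^{-c\log^2M}.$$
This follows from $\mathrm{poi}(\lambda,m)\le e^{-(\sqrt\lambda-\sqrt m)^2}$, and from $\mathrm{poi}(\lambda,m)\le\lambda/m!$ for $\lambda\le1$. It remains true if $\mathrm{poi}(\lambda,m)$ is replaced by $\mathrm{poi}(\lambda,i)$ with $|i-m|\le B\sqrt m$, for fixed $B$. The quantities $\sum_j\min\{\lambda_j,1\}$ and $\int\min\{\lambda,1\}(\rho+\lambda|\rho'|)$ are polynomially bounded in $M$. So all contributions from outside the window are negligible.

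By (17), $F_i\sim\rho(m)$ for $|i-m|\le B\sqrt m$. Each cell $I_s$ with $|s|\le T$ contains $(1+o(1))w$ means. Thus every sequence of bulk levels is eventually regular. Theorem 1 gives $G_m=(\kappa+o(1))/(2\sqrt m)$ uniformly, and these gains sum to $(\kappa+o(1))\sqrt M$.

Also by (17),
$$F_m(\theta_m-t_m)=m\rho'(m)+(1-\tau)\rho(m)+o\Big(\frac{\rho(m)}{1-x}\Big)+O(1).$$
In particular $\theta_m\sim m$. So $\mathcal E_m$ is $1+o(1)$ times the square of this expression, divided by $2m\rho(m)$.

The main terms form a Riemann sum for the integral in (15), whose integrand is continuous and $O(x^{\beta-1})$. The square of the first error term contributes $o(\sqrt M)\int_{x_0}^1x^{\beta-1}dx$. The square of the second contributes $O(\sum_m1/(m\rho(m)))=o(\sqrt M)$. The cross terms are $o(\sqrt M)$ by Cauchy–Schwarz.

*Upper edge.* By (2),
$$\sum_{m>M-M^{0.6}}(G_m+\mathcal E_m)\le\sum_j\mathbb E\big[\ell(\lambda_j,t_{\mu_j})\mathbb 1\{\mu_j>M-M^{0.6}\}\big].$$
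There are $O(M^{0.3})$ means above $M-2M^{0.6}$, and each contributes $O(1)$ by Lemma 12. Every other mean contributes at most $C\lambda_je^{-cM^{0.2}}$, by a Chernoff bound. The total is $o(\sqrt M)$. ∎

**Lemma 14.** *Let $b$ be Lipschitz and vanish outside an interval $(\lambda',\lambda'')\subset(0,\infty)$ with $2\sqrt{\lambda''}-2\sqrt{\lambda'}\le X$. Then*
$$\mathcal Q(b)\ge\frac{2z^2}{X^2}\int b^2.$$
*The two sides are equal for $b(\lambda)=J_\nu(z\sqrt{\lambda/M})$ on $(0,M)$, with $X=2\sqrt M$.*

*Proof.* Put $\psi(x):=\sqrt{x/2}\;b(x^2/4)$. Then $\int\psi^2=\int b^2$, and integration by parts gives
$$\mathcal Q(b)=2\int\Big(\psi'^2-\frac{\psi^2}{12x^2}\Big)dx.$$
Translating $\psi$ toward the origin can only lower the right side. So we may assume that $\psi$ is supported in $[0,X]$.

The function $\psi_0(x):=\sqrt x\,J_\nu(zx/X)$ is positive on $(0,X)$. Since $\nu^2-\frac14=-\frac1{12}$, Bessel's equation gives
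$$-\psi_0''-\frac{\psi_0}{12x^2}=\frac{z^2}{X^2}\psi_0.$$
Another integration by parts, whose boundary terms vanish, yields
$$\int\Big(\psi'^2-\frac{\psi^2}{12x^2}-\frac{z^2}{X^2}\psi^2\Big)dx=\int\Big(\psi'-\frac{\psi_0'}{\psi_0}\psi\Big)^2dx\ge0.$$
The same computation applies when $\psi$ is a multiple of $\psi_0$, because $\psi_0^2/x\to0$ at the origin. In that case the right side is zero. ∎
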